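\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm, booktabs, natbib, mathpazo}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\one}{\bm{1}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Be}{\bm{\beta}}
\newcommand{\Pim}{\bm{\Pi}}
\newcommand{\X}{\bm{X}}
\newcommand{\T}{\bm{T}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf $\ell$BISG from One Regression Identity:\\ A Short Proof of Identification Using Name Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
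When records omit race, studies of disparity depend on group membership probabilities inferred from names and places. Chasalow, Dasanaike, and Imai show that their list-powered BISG ($\ell$BISG) method identifies these probabilities without a table of name frequencies. Geographic prevalence may be known, known only for coarse groups, or recovered entirely from name lists, and the lists may cover other groups at specified rates. Their treatment combines a regression argument, a Sherman--Morrison lemma, and four further proofs. We obtain all of these results from one identity, which has a three-sentence proof, by making two substitutions. No inverse of the coverage matrix is computed, and the different error models need no separate arguments. The identity also shows that the membership probabilities can be found without first recovering geographic prevalence.
\end{abstract}

\section{Introduction}

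Many of the records used to study racial and ethnic disparities contain a name and an address but no group label. Bayesian Improved Surname Geocoding (BISG) turns these two fields into membership probabilities, provided that the group composition of each name and each place has been tabulated \citep{elliott2009}. \citet{cdi2026}, henceforth CDI, remove the first requirement and, when suitable name lists exist, the second as well.

The mathematical basis of their method is an identification result. CDI present it as a sequence of formulas in their Sections~2.2--2.3 and Appendix~S6 rather than as a numbered theorem. We collect these formulas, including all four sensitivity formulas, in Theorem~\ref{thm-main} (Section~\ref{sec-statement}).

We prove the whole theorem from one observation (Section~\ref{sec-lemma}). Regressing the local rate of an event on local group shares returns its rate within each group. If the shares are first mixed by an unknown square matrix, the regression coefficients return the same rates after multiplication by that matrix. Taking the event to be a name cluster gives the $\ell$BISG probabilities. Taking it to be an event that is \emph{certain} in the groups under study makes the within-group rates known, so that the identity becomes a statement about the unknown matrix. Every recovery and sensitivity formula comes from one row of that statement (Section~\ref{sec-proof}).

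Section~\ref{sec-results} compares the two proofs and shows that the recovery stage can be skipped. Appendix~\ref{app-hard} gives a short derivation of CDI's separate result on hard classification.

\subsection*{Related literature}

With known prevalence, identification is the ecological regression of \citet{goodman1953}; CDI draw on the proxy argument of \citet{kuroki2014}. This case alone already takes only a few lines, and we do not claim to shorten it.

Exclusive lists play the role of anchor words in topic models and of marker genes in tissue deconvolution. In both fields, an unknown diagonal scaling has been recovered from a sum-to-one constraint \citep{arora2012, zhong2013}. \citet{arora2013} avoid solving for the scaling by expressing each word's co-occurrence profile as a mixture of the anchors' profiles. The diagonal case of our lemma is that idea in a different normalization. \citet{roberts2022} carry anchor arguments over to latent classes whose shares vary across domains. These exact recovery arguments assume exclusivity. For approximate anchors, \citet{arora2012} obtain error bounds, partly by reading the rows of a linear system like our equation~\eqref{eq-key}.

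To our knowledge, CDI give the only earlier proof of the full theorem, and ours builds on it. Their first proof starts by expressing $\Pim^{-1}\one$ as a regression coefficient. Their fourth, which treats one of the error models, multiplies a related matrix equation by $\Pim$ and reads off its entries. Our contribution is to reduce that step to a single vector equation, to show that it replaces the other three proofs and the inversion lemma, and to derive it together with the known-prevalence case. The proof below uses no result from any of these papers.

\section{Methods}

An individual has a group $R\in\cR$, a location $G$, and a name $S$. Each takes finitely many values, all with positive probability. The name determines a cluster $B$ and, for each group $s$, an indicator $L_s$ of appearing on that group's list. The groups are partitioned into coarse groups, and $c(r)\subseteq\cR$ is the one containing $r$. Having no geographic information corresponds to a single coarse group. Write
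\begin{align*}
\Theta_{gr}&=\Pr(R=r\mid G=g), & \beta_{gs}&=\Pr(L_s=1\mid G=g), & \rho_{bg}&=\Pr(B=b\mid G=g),\\
m_{Ag}&=\Pr(R\in A\mid G=g), & \pi_{rs}&=\Pr(L_s=1\mid R=r), & \phi_{br}&=\Pr(B=b\mid R=r).
\end{align*}
These form matrices $\Th,\Be,\Pim$ and vectors $\bm m_A,\bm\rho_b,\bm\phi_b$. The data reveal $\Be$ and $\bm\rho_b$, and $\bm m_{\cR}=\one$ is always known. The coverage of group $r$ by its own list is $\pi_r=\pi_{rr}$. For $A\subseteq\cR$, the matrices $\Th_A$ and $\Be_A$ retain the columns in $A$, and $\Pim_A$ retains the rows and columns in $A$.

For a matrix $\X$ of full column rank, let $\X^+=(\X^\top\bm W\X)^{-1}\X^\top\bm W$, where $\bm W$ is any positive definite weight matrix. This covers ordinary and weighted regression. We use only the fact that $\X^+\X=\bm I$.

\subsection{The identification theorem}\label{sec-statement}

The following assumptions are those of CDI.

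\begin{assumption}[$\ell$BISG]\label{a-cluster}
$B\indep G\mid R$.
\end{assumption}

\begin{assumption}[List quality]\label{a-list}
\leavevmode
\begin{enumerate}
\item[(a)] $L_s\indep G\mid R$ for every $s$.
\item[(b)] There are specified constants $\lambda,\gamma\ge0$ such that, for $r\ne s$, we have $\pi_{rs}=\lambda$ if $c(r)=c(s)$ and $\pi_{rs}=\gamma$ otherwise.
\end{enumerate}
\end{assumption}

The lists are \emph{exclusive} when $\lambda=\gamma=0$. The coverages $\pi_r$ are unknown in all cases.

\begin{theorem}[Chasalow, Dasanaike, and Imai]\label{thm-main}
\leavevmode
\begin{enumerate}
\item[(a)] \textbf{Target probabilities.} If Assumption~\ref{a-cluster} holds and $\Th$ has full column rank, then $\bm\phi_b=\Th^+\bm\rho_b$ and, whenever $\rho_{bg}>0$,
\[
\Pr(R=r\mid B=b,G=g)=\Theta_{gr}\,(\Th^+\bm\rho_b)_r/\rho_{bg}.
\]
\end{enumerate}
For the remaining parts, suppose Assumption~\ref{a-list} holds. Let $A=\cR$ or, if $\gamma=0$, let $A$ be either $\cR$ or any coarse group. Suppose $\Be_A$ has full column rank, and put
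\[
\bm v=\Be_A^+\bm m_A,\qquad V=\sum_{s\in A}v_s,\qquad V_c=\sum_{s\in c}v_s\quad\text{for each coarse group }c\subseteq A.
\]
\begin{enumerate}
\item[(b)] \textbf{Exclusive lists.} If $\lambda=\gamma=0$, then $\Theta_{gr}=\beta_{gr}v_r$ and $\pi_r=1/v_r$ for all $r\in A$.
\item[(c)] \textbf{Cross-coverage.} For every $r\in A$ with $v_r\neq0$,
\begin{equation}\label{eq-sens}
\pi_r=\lambda+\frac{1-\gamma V-(\lambda-\gamma)V_{c(r)}}{v_r}.
\end{equation}
Moreover, $\Pim_A$ is invertible and $\Th_A=\Be_A\Pim_A^{-1}$ has full column rank. Hence $\Th_A$ is identified if no $v_r$ vanishes.
\item[(d)] \textbf{Denominators.} If $\gamma\le\lambda<\min_{r\in A}\pi_r$, then every $v_r$ is positive.
\end{enumerate}
\end{theorem}

Under CDI's assumption that $\Be$ has full column rank, part~(c) shows that the recovered $\Th$ meets the rank condition of part~(a), which then gives the target probabilities. CDI take the denominators to be nonzero, with an informal justification. Part~(d) proves this when lists cover their own groups better than others and $\gamma\le\lambda$, the range considered in their main text. Appendix~\ref{app-denom} treats other values.

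\subsection{A regression identity}\label{sec-lemma}

\begin{lemma}\label{lem-main}
Let $A\subseteq\cR$, and let $\X=\Th_A\T$ have full column rank, where $\T$ is square. Let $D\subseteq\{R\in A\}$ be an event independent of $G$ given $R$. Put $p_g=\Pr(D\mid G=g)$, and $f_r=\Pr(D\mid R=r)$ for $r\in A$. Then
\begin{equation}\label{eq-lem1}
\T\X^+\bm p=\bm f.
\end{equation}
If $\T$ is diagonal, then also, for $r\in A$,
\begin{equation}\label{eq-lem2}
\Pr(R=r,\,D\mid G=g)=X_{gr}\,(\X^+\bm p)_r.
\end{equation}
\end{lemma}

\begin{proof}
The square matrix $\T$ has trivial kernel because $\X$ does, so $\bm f=\T\bm u$ for some $\bm u$. Summing $\Pr(R=r,D\mid G=g)=\Theta_{gr}f_r$ over $r\in A$ gives $\bm p=\Th_A\bm f=\X\bm u$, so $\bm u=\X^+\bm p$. If $\T$ is diagonal, then $\Theta_{gr}f_r=\Theta_{gr}T_{rr}u_r=X_{gr}u_r$.
\end{proof}

\subsection{Proof of the theorem}\label{sec-proof}

\begin{proof}
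For (a), apply the lemma with $A=\cR$, $\T=\bm I$, and $D=\{B=b\}$, and divide \eqref{eq-lem2} by $\rho_{bg}$.

For the other parts, Assumption~\ref{a-list} and total probability give $\Be_A=\Th_A\Pim_A$, since no group outside $A$ contributes to a list in $A$. The rank of $\Be_A$ forces both factors to have full column rank, which gives the rank and inversion statements in~(c). Apply the lemma with $\T=\Pim_A$ and $D=\{R\in A\}$. Here $\bm p=\bm m_A$ and $\bm f=\one$, so
\begin{equation}\label{eq-key}
\Pim_A\bm v=\one.
\end{equation}
Row $r$, with $c=c(r)$, reads $\pi_rv_r+\lambda(V_c-v_r)+\gamma(V-V_c)=1$, that is,
\begin{equation}\label{eq-row}
(\pi_r-\lambda)v_r+(\lambda-\gamma)V_c=1-\gamma V.
\end{equation}
Dividing by $v_r$ proves (c). If $\lambda=\gamma=0$, then \eqref{eq-row} says $\pi_rv_r=1$, and \eqref{eq-lem2} says $\Theta_{gr}=\beta_{gr}v_r$. This is (b).

For (d), equation~\eqref{eq-row} shows that $(\pi_r-\lambda)v_r$ is constant on each coarse group $c$. So the $v_r$ with $r\in c$ share one sign (negative, zero, or positive), which is also the sign of $V_c$ and therefore of the left side of \eqref{eq-row}. The right side does not depend on $c$, so all entries of $\bm v$ share one sign. By \eqref{eq-key} and the nonnegativity of $\Pim_A$, that sign is positive.
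\end{proof}

\subsection{Discussion}

Invertibility of $\Pim$, which CDI assume separately in their sensitivity analysis, follows from the rank condition on $\Be$. No rank condition on the coarse shares is used. When $A$ is a coarse group, only its own lists need to satisfy a rank condition.

For $A=\cR$, equation~\eqref{eq-key} does not use Assumption~\ref{a-list}(b). Any specified cross-rates, however unequal, therefore give
\[
\pi_r=\Big(1-\sum_{s\ne r}\pi_{rs}v_s\Big)\Big/v_r\qquad\text{whenever }v_r\ne0.
\]
CDI's list-quality diagnostic under known prevalence is one more instance of the lemma, with $\T=\bm I$ and $D=\{L_s=1\}$.

\section{Results}\label{sec-results}

\subsection{Comparison with the original proof}

Table~\ref{tab-map} locates each of CDI's formulas in Theorem~\ref{thm-main}. Two translations are needed. First, their matrix $\bm M$ of coarse shares satisfies $\bm M\one=\one$, so the vector $\Be^+\bm M\one$ in their equations (S10), (S11), and (S14) is our $\bm v$ for $A=\cR$. In particular, (S7) and (S10) are the same formula. Second, their (S14) uses the group-to-coarse-group indicator matrix $\bm U$ and the matrix $\bm C=(\lambda-\gamma)\bm I+\gamma\one\one^\top$. Since $(\bm C\bm U^\top\bm v)_c=(\lambda-\gamma)V_c+\gamma V$, it coincides with \eqref{eq-sens}.

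\begin{table}[ht]\centering\small
\begin{tabular}{lll}
\toprule
CDI equation & Original argument & Case of Theorem~\ref{thm-main}\\
\midrule
(3)--(6) & Regression and Bayes' rule & (a)\\
(S7) & Sherman--Morrison, then solving for a sum & (c), $A=\cR$, $\gamma=\lambda$\\
(S10) & The same steps with coarse shares & (c), $A=\cR$, $\gamma=\lambda$\\
(S13) & The same steps within each block & (c), $A=c$, $\gamma=0$\\
(S14) & Matrix calculation, summed over columns & (c), $A=\cR$\\
(10), (S11) & Setting $\lambda=0$ in (S7) and (S10) & (b), $A=\cR$\\
(12) & Setting $\lambda=0$ in (S13) & (b), $A=c$\\
\bottomrule
\end{tabular}
\caption{CDI's identification formulas. Their equations (3)--(4) correspond to taking $B$ to be the name embedding itself.}
\label{tab-map}
\end{table}

The saving comes from leaving $\Pim$ uninverted. Each entry of $\Pim^{-1}\one$ depends nonlinearly on all the unknown coverages. CDI's first three proofs therefore rest on an explicit inverse, an auxiliary equation for $\sum_r(\pi_r-\lambda)^{-1}$, and a back-substitution. In $\Pim\bm v=\one$, each row is linear and contains exactly one unknown.

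\subsection{Predicting group membership without recovering prevalence}

When prevalence is missing, CDI recover $\Th$ and then regress the cluster rates on it. Because $\T$ does not appear in \eqref{eq-lem2}, the first stage is unnecessary.

\begin{corollary}\label{cor-direct}
Suppose Assumptions~\ref{a-cluster} and~\ref{a-list} hold, $\Be$ has full column rank, and $\pi_r\ne\lambda$ for all $r$. Define
\[
X_{gr}=\beta_{gr}-\gamma-(\lambda-\gamma)\,m_{c(r)g}.
\]
Then $\X$ has full column rank and, whenever $\rho_{bg}>0$,
\[
\Pr(R=r\mid B=b,G=g)=X_{gr}\,(\X^+\bm\rho_b)_r/\rho_{bg}.
\]
Also, $\Theta_{gr}=X_{gr}(\X^+\one)_r$ and $(\pi_r-\lambda)(\X^+\one)_r=1$.
\end{corollary}

\begin{proof}
The $(g,r)$ entry of $\Be=\Th\Pim$ is
\[
\beta_{gr}=\pi_r\Theta_{gr}+\lambda(m_{c(r)g}-\Theta_{gr})+\gamma(1-m_{c(r)g}),
\]
so $X_{gr}=(\pi_r-\lambda)\Theta_{gr}$. Thus $\X=\Th\T$ with $\T$ diagonal and invertible, and $\Th$ has full column rank because $\Be$ does. Apply Lemma~\ref{lem-main} to $D=\{B=b\}$ and to the sure event.
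\end{proof}

Forming $\X$ requires coarse shares only when $\lambda\ne\gamma$. For exclusive lists, $\X=\Be$, and the condition $\pi_r\neq\lambda$ is automatic. One may then put the raw list rates in place of the geographic prior in Theorem~\ref{thm-main}(a) and obtain exactly the same probabilities.

\section{Conclusion}

The identification theory of $\ell$BISG reduces to one regression identity, applied once to a name cluster and once to an event that is certain in the groups under study. This removes the inversion lemma and the separate treatment of each error model, and it makes the recovery of prevalence optional. These are population statements. CDI's implementation also truncates and renormalizes its estimates, and we have not compared it with the one-stage formula in finite samples.

\appendix
\renewcommand{\thesection}{S\arabic{section}}

\section{Bias from hard classification}\label{app-hard}

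CDI motivate their method with two bias formulas, derived in their Appendix~S1. The general one is a rearrangement of Theorem~3.3 of \citet{chen2019}, and the special one is the classical attenuation effect of misclassification \citep{bross1954}. Both follow by expanding two averages around their common cell.

Condition throughout on $G=g$ and fix a value $y$ of the outcome $Y$. Let $R$ be binary, and let $R^*$ be a binary function of the name, each taking both values with positive probability. Put $\mu_{jk}=\Pr(Y=y\mid R=j,R^*=k)$ and $\mu_j=\Pr(Y=y\mid R=j)$, with $\mu_{jk}=\mu_j$ for empty cells. For $k=1-j$,
\begin{align*}
\Pr(Y=y\mid R^*=j)&=\mu_{jj}+\Pr(R=k\mid R^*=j)(\mu_{kj}-\mu_{jj}),\\
\Pr(Y=y\mid R=j)&=\mu_{jj}+\Pr(R^*=k\mid R=j)(\mu_{jk}-\mu_{jj}).
\end{align*}
Subtracting, the bias in the disparity is $\delta_1-\delta_0$, where
\[
\delta_j=\Pr(R=k\mid R^*=j)(\mu_{kj}-\mu_{jj})-\Pr(R^*=k\mid R=j)(\mu_{jk}-\mu_{jj}).
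\]
This is the general formula. If $Y\indep S\mid R,G$, then $\mu_{j0}=\mu_{j1}=\mu_j$, and it reduces to
\[
-(\mu_1-\mu_0)\,[\Pr(R=0\mid R^*=1)+\Pr(R=1\mid R^*=0)].
\]

\section{Denominators outside the usual range}\label{app-denom}

Suppose $\gamma=\lambda$ or $A$ is a single coarse group. Then it suffices that $\pi_r\ne\lambda$ for all $r\in A$. Indeed, \eqref{eq-row} becomes $(\pi_r-\lambda)v_r=1-\lambda V$, so one zero entry would force $\bm v=\bm0$, contradicting \eqref{eq-key}.

If $\gamma>\lambda$, a denominator can vanish even though every coverage exceeds both cross-rates. Take coarse groups $\{1,2\}$ and $\{3\}$, set $\lambda=0$ and $\gamma=0.2$, and let each group occupy its own location, so that $\Th=\bm I$. Let
\[
\Be=\Pim=\begin{pmatrix}0.4&0&0.2\\0&0.4&0.2\\0.2&0.2&0.5\end{pmatrix}.
\]
The row sums are below one, so disjoint lists can realize these rates. The determinant is $0.048$, and $\bm v=(2.5,\,2.5,\,0)^\top$. Thus the condition $v_r\ne0$ in \eqref{eq-sens}, which CDI also impose, cannot be dropped. Corollary~\ref{cor-direct} still applies to this example and identifies both coverage and prevalence from the list rates and coarse shares.

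\end{document}
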